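\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\ICPDL}{\textsf{ICPDL}}
\newcommand{\LCPDL}{\textsf{LCPDL}}
\newcommand{\EQI}{\textsf{EQ-ICPDL}}
\newcommand{\EQL}{\textsf{EQ-LCPDL}}
\newcommand{\MSO}{\textsf{MSO}}
\newcommand{\EXP}{\textsf{EXPTIME}}
\newcommand{\E}{\mathsf{E}\,}
\newcommand{\test}[1]{\mathsf{test}\{#1\}}
\newcommand{\lp}[1]{\mathsf{loop}(#1)}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\nx}{{\rightarrow}}
\newcommand{\lleq}{\mathrel{\triangleleft}}
\newcommand{\GM}{\mathcal{G}_M}
\newcommand{\TS}{\mathcal{T}}
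\newcommand{\R}{\mathcal{R}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\ts}{\mathsf{ts}}

\title{Realizability of Linear Weighted Graphs:\\ One Quantifier Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the logical resources needed to express that a run of a timed system
can be given time-stamps. Such a run is a linearly ordered graph whose edges
bound time differences, and it is realizable if all the bounds can be met. For
constants below $M$, Akshay, Gastin, Jug\'e and Krishna defined realizability in
the dynamic logic \EQI, using $M$ quantified propositions and intersection
width~2. We show that one quantified proposition suffices, for realizability and
also for its complement, with the same width and $O(M^3)$ distinct subformulae.
For $M\geq4$, the number of quantifiers and the width are both optimal: no
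sentence without quantifiers defines realizability, and neither does any
sentence without intersection. For the graphs generated by timed systems with
stacks and queues, we give a second definition. It uses more quantifiers but no
intersection, and its length depends on $M$ only through a factor $\log M$.
Consequently, under a tree-width bound given in unary, emptiness of these
systems is in \EXP{} even with strict guards and binary constants.
\end{abstract}

\section{Introduction}

Timed automata~\cite{AD94} extended with stacks or queues have two sources of
infinity, real-valued clocks and unbounded storage. Akshay, Gastin, Jug\'e and
Krishna~\cite{AGJK19} proposed to separate the two by means of logic. A run is
seen as a linearly ordered graph, its timing instructions induce weighted edges,
and the run is feasible exactly when the weighted graph is \emph{realizable},
that is, admits time-stamps satisfying all its edges. Their main theorem states
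that, for weights of absolute value below $M$, realizability is definable in
\EQI, propositional dynamic logic with intersection, converse and existentially
quantified propositions. Emptiness over runs of bounded tree-width then becomes
a satisfiability problem.

The sentence of~\cite{AGJK19} quantifies $M$ propositions, uses intersection to
handle strict constraints, and has length polynomial in $M$. The resulting
algorithm is doubly exponential when constants are written in binary. Our goal
is to find out which of these costs are necessary.

Our first contribution is a definition of realizability with a \emph{single}
quantified proposition, whatever the value of $M$ (Theorem~\ref{thm:one}). The
proposition marks the events at which time passes a multiple of $M$. Given these
marks, a walk with a bounded counter recovers the remaining information. The
same method defines non-realizability. This does not follow
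from~\cite{AGJK19}, since negation cannot be applied to a quantifier in \EQI.

Our second contribution is a pair of matching lower bounds. The last quantifier
cannot be removed, even for non-strict constraints and with any use of
intersection (Theorem~\ref{thm:noEQ}). Intersection cannot be removed either,
however many propositions are quantified (Theorem~\ref{thm:noI}). As
intersection is not needed for non-strict constraints~\cite{AGJK19}, strict
constraints provably require a stronger logic.

Our third contribution concerns the graphs that timed systems generate. There,
each weighted edge comes from an event that checks a guard, and this event
determines both ends of the edge. Under this assumption, we remove intersection
and reduce the dependence on $M$ from polynomial to logarithmic
(Theorem~\ref{thm:log}). This saves one exponential in the emptiness check for
binary constants (Corollary~\ref{cor:exp}).

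\begin{table}[ht]
\centering\small
\begin{tabular}{llccl}
\toprule
 & Weighted graphs & Quantifiers & Width & Size\\
\midrule
\cite{AGJK19} & all linear & $M$ & 2 & length $\mathrm{poly}(M)$\\
Theorem~\ref{thm:one} & all linear & 1 & 2 & $O(M^3)$ subformulae\\
Theorem~\ref{thm:noEQ} & all linear, $M\geq4$ & 0 & any & impossible\\
Theorem~\ref{thm:noI} & all linear, $M\geq3$ & any & 1 & impossible\\
Theorem~\ref{thm:log} & from functional rules $\R$ & $O(|\R|\log M)$ & 1
  & length $O(|\R|\log M)$\\
\bottomrule
\end{tabular}
\caption{Definitions of realizability. Width 1 means no intersection.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} collects these results. The two upper bounds are
obtained by different sentences. The first is of polynomial size when equal
subformulae are shared, but it may have exponential length when written out.

\subparagraph{Related work}
The closest work is~\cite{AGJK19}. We take from it the logic, the model of timed
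systems, the shortening of long delays, and the idea of treating strict
constraints by looking for a cycle of tight edges. Time-stamps modulo a constant
were used earlier in the tree automata of~\cite{AGK18,AGKS17}. For a fixed
width, these automata have polynomially many states in $M$, but they treat
non-strict guards, and their width counts the timing edges. The conference
version of~\cite{AGK18} detects negative cycles with bounded constants on a tree
decomposition. For timed pushdown automata, emptiness is known to be
\EXP-complete~\cite{AAS12}.

Reweighting edges by a potential is a classical shortest-path
technique~\cite{CLRS}. Reductions to one set quantifier are known for
existential monadic logic on words~\cite{Thomas82} and pictures~\cite{Matz98}.
Over arbitrary structures and without quantifiers, intersection is known to be
stronger than loop; see~\cite{FFP23}. Our separation must hold in the presence
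of both a linear order and quantifiers. Its outline, which is to fix a coloring
and then add one edge, follows Ajtai and Fagin~\cite{AF90}.

\section{Preliminaries}

\subparagraph{Linear graphs}
We consider finite nonempty graphs whose nodes carry sets of propositions from
$\Sigma$ and whose edges carry labels from $\Gamma$. A graph is \emph{linear} if
the edges with one distinguished label, written $u\to v$, form the successor
relation of a total order $\preceq$ on its set $V$ of nodes. We write $[0,n)$
for $\{0,\dots,n-1\}$.

\subparagraph{Propositional dynamic logic}
Sentences, state formulae and path formulae of \ICPDL{} are given as follows,
where $p\in\Sigma$ and $\gamma\in\Gamma$:
\begin{align*}
\Phi&::=\E\sigma\mid\neg\Phi\mid\Phi\vee\Phi\\
\sigma&::=\top\mid p\mid\neg\sigma\mid\sigma\vee\sigma\mid\dia{\pi}\sigma\mid\lp{\pi}\\
\pi&::={\xrightarrow{\gamma}}\mid\test{\sigma}\mid\pi+\pi\mid\pi\cdot\pi
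  \mid\pi^*\mid\pi^{-1}\mid\pi\cap\pi
\end{align*}
A path formula denotes a binary relation on nodes. The atoms denote the
$\gamma$-edges and the identity on the nodes satisfying $\sigma$. The operators
denote union, composition, reflexive transitive closure, converse and
intersection. A node $u$ satisfies $\dia{\pi}\sigma$ if $\pi$ relates it to a
node satisfying $\sigma$, and it satisfies $\lp{\pi}$ if $\pi$ relates it to
itself. We abbreviate $\dia{\pi}\top$ to $\dia{\pi}$. The sentence $\E\sigma$
says that some node satisfies $\sigma$.

The fragment without $\cap$ is \LCPDL. Sentences of \EQI{} and \EQL{} have the
form $\exists p_1,\dots,p_m\,\Phi$, where the $p_i$ range over sets of nodes.
The \emph{intersection width} of a path formula is 1 for atoms, is additive
under $\cap$, and is the maximum over the arguments for the other operators. The
width of a sentence is the largest width of a path subformula. The \emph{length}
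of a formula is its number of symbols, and its \emph{DAG-size} is its number of
distinct subformulae. All these logics translate into monadic second-order logic
(\MSO).

\subparagraph{Two known results}
By B\"uchi's theorem~\cite{Buchi60}, an \MSO{} formula on an unlabeled line can
count the gap between two positions only up to a threshold and modulo a period.
We use this in the following form.

\begin{fact}\label{fact:line}
Over the orders $([0,n),<)$, an \MSO{} formula whose free variables are
first-order is equivalent to a Boolean combination of conditions $z-z'\leq c$
and $z\equiv c\pmod d$. Here $c,d$ are constants, and $z,z'$ range over the free
variables, $0$ and $n$.
\end{fact}

The second result is needed only for our algorithmic corollaries.

\begin{fact}[{\cite[Section~2]{AGJK19}, based on \cite{GLL09,BG19}}]\label{fact:sat}
Given an \EQL{} sentence and $k$ in unary, one can decide in exponential time
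whether the sentence holds in some linear graph of tree-width at most $k$.
\end{fact}

The procedure uses a tree automaton of exponential size over terms denoting
graphs. As in~\cite{AGJK19}, we apply it to linear graphs only. This amounts to
a product with an automaton that records the ends of the successor paths built
so far.

\section{Logical definability of realizability}

\subparagraph{Weighted graphs}
Fix $M\geq2$. Let $\GM$ be the class of linear graphs without node labels whose
other edges have the form $(u,\lleq,\alpha,v)$, with ${\lleq}\in\{<,\leq\}$ and
an integer \emph{weight} $\alpha$ such that $|\alpha|<M$. An edge is
\emph{strict} if $\lleq$ is $<$, and a graph without strict edges is
\emph{closed}.

\begin{definition}
A graph of $\GM$ is \emph{realizable} if some map $\ts\colon V\to\mathbb{R}$,
non-decreasing along $\preceq$, satisfies $\ts(v)-\ts(u)\lleq\alpha$ for every
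edge $(u,\lleq,\alpha,v)$.
\end{definition}

Monotonicity amounts to an \emph{order edge} $(v,\leq,0,u)$ for each $u\to v$.
In walks and in statements about slack below, edges include order edges; in
formulae these are traversed by $\nx^{-1}$. A closed walk is \emph{bad} if its
weight is negative, or if its weight is zero and it contains a strict edge.

Non-strict difference constraints with integer weights have a solution, and then
an integer one, iff there is no negative closed walk~\cite{CLRS}. It follows
that \emph{a graph is realizable iff it has no bad closed walk}. For one
direction, sum the constraints along the walk. For the other, replace each
${<}\,\alpha$ by ${\leq}\,\alpha-1/(|V|+1)$, which makes no simple cycle
negative.

\subparagraph{Schedules}
Given $h\colon V\to\mathbb{Z}$, the \emph{slack} of an edge
$(u,\lleq,\alpha,v)$ is $\alpha-(h(v)-h(u))$. The edge is \emph{low} if its
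slack is at most $0$. The slacks along a closed walk add up to its weight.
Hence, if no slack is negative, all edges of a bad closed walk have slack $0$.
We call $h$ a \emph{schedule} if it is $0$ at the first node and
$0\leq h(v)-h(u)\leq M$ whenever $u\to v$.

\begin{lemma}\label{lem:schedule}
Let $G\in\GM$.
\begin{enumerate}
\item[(a)] If $G$ has no negative closed walk, then some schedule has no
negative slack.
\item[(b)] Otherwise, there are a schedule $h$ and a closed walk of low edges,
one of which has negative slack, such that $|h(v)-h(u)|<M$ for every edge from
$u$ to $v$ of the walk.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an integer solution $h$ of the constraints read as non-strict, with
value $0$ at the first node. Suppose that $h(v)-h(u)>M$ for some $u\to v$. Then
no edge crosses this gap forward. Subtract a constant from $h$ at $v$ and at all
later nodes, so that the gap becomes $M$. An edge of weight $\alpha$ crossing
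the gap backward keeps a slack of at least $\alpha+M>0$, and the other slacks do
not change. Repeat this for every such gap.

(b) Increase the negative weights, one edge and one unit at a time. When all
weights are non-negative, no negative closed walk is left. Consider the
increment, say of edge $e$, after which none is left for the first time. Let $C$
be a simple cycle that was negative just before it. Then $C$ contains $e$ and
now has weight $0$. Apply (a) to the new weights, which still have absolute
value below $M$. With these weights, each edge of $C$ has slack $0$, so its ends
differ by less than $M$ under $h$. With the original weights, its slack is at
most $0$, and that of $e$ is negative.
\end{proof}

\subsection{The main result: one quantified proposition}

\begin{theorem}\label{thm:one}
For every $M\geq2$, there are \ICPDL{} sentences $\f{Fit}$ and $\f{Bad}$ over
one proposition $p$, of intersection width~2 and DAG-size $O(M^3)$, such that
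for all $G\in\GM$:
\begin{align*}
G\text{ is realizable}&\iff G\models\exists p\,(\f{Fit}\wedge\neg\f{Bad}),\\
G\text{ is not realizable}&\iff G\models\exists p\,\f{Bad}.
\end{align*}
\end{theorem}

An interpretation of $p$ defines a coarse clock
$H(v)=|\{u\preceq v: u\models p\}|$. Let $\f{Tick}=\nx\cdot\test{p}$ and
$\f{Stay}=\nx\cdot\test{\neg p}$, and put
\begin{align*}
\f{Step}_0&=(\f{Stay}+\f{Stay}^{-1})^*, &
\f{Step}_1&=\f{Stay}^*\cdot\f{Tick}\cdot\f{Stay}^*,\\
\f{Step}_{-1}&=\f{Step}_1^{-1}, &
\f{Far}&=\nx^*\cdot\f{Tick}\cdot\nx^*\cdot\f{Tick}\cdot\nx^*.
\end{align*}
A pair $(u,v)$ satisfies $\f{Step}_d$ iff $H(v)-H(u)=d$, and it satisfies
$\f{Far}$ iff $H(v)-H(u)\geq2$.

The \emph{reduced weight} of an edge $e=(u,\lleq,\alpha,v)$ is
$w(e)=\alpha-M(H(v)-H(u))$. We walk in $G$ with a counter in
$\{-1,0,\dots,M-1\}$. There is a \emph{move} along $e$ from $(u,c)$ to $(v,c')$
if $|H(v)-H(u)|\leq1$ and $c+w(e)\leq c'$. Thus a sequence of moves from counter
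value $c$ to $c'$ has reduced weight at most $c'-c$.

Let $\f{Edge}_m$ be the sum of the atoms $\xrightarrow{\lleq\alpha}$ with
$\alpha\leq m$, together with $\nx^{-1}$ if $m\geq0$. An empty sum is
$\test{\neg\top}$. The moves from $c$ to $c'$ are described by
\[
\f{Move}_{c,c'}=\sum_{d\in\{-1,0,1\}}\bigl(\f{Edge}_{c'-c+Md}\cap\f{Step}_d\bigr).
\]
Define $\f{Strict}_{c,c'}$ in the same way, keeping only the strict labels.
Kleene's construction, applied to the $M+1$ counter values, gives path formulae
$\f{Run}_{c,c'}$ for the sequences of moves from $c$ to $c'$. They have width~2,
and $O(M^3)$ distinct subformulae altogether. We set
\begin{align*}
\f{Fit}&=\neg\E\dia{\f{Edge}_{M-1}\cap\f{Far}}\;\wedge\;\neg\E\dia{\f{Run}_{M-1,-1}},\\
\f{Bad}&=\E\bigvee_{0\leq c,c'<M}\bigl(\lp{\f{Run}_{c,c-1}}\vee
   \lp{\f{Strict}_{c,c'}\cdot\f{Run}_{c',c}}\bigr).
\end{align*}

Say that $h\colon V\to\mathbb{Z}$ \emph{refines} $p$ if $\lfloor h/M\rfloor=H$.
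Every schedule refines some interpretation of $p$. If $h$ refines $p$ and
$r=h-MH$, then every edge $e$ from $u$ to $v$ satisfies
\begin{equation}\label{eq:reduced}
w(e)=\mathrm{slack}(e)+r(v)-r(u).
\end{equation}

\begin{lemma}\label{lem:fit}
$\f{Fit}$ holds iff some map refining $p$ has no negative slack.
\end{lemma}

\begin{proof}
Let $h$ be such a map. An edge with $H(v)-H(u)\geq2$ would have $h(v)-h(u)>M$,
hence negative slack. By~\eqref{eq:reduced}, a walk from $u$ to $v$ has reduced
weight at least $r(v)-r(u)>-M$, so it cannot take the counter from $M-1$ to
$-1$.

Conversely, assume $\f{Fit}$. Let $r(v)$ be the least $c$ such that $(v,c)$ is
reachable, by zero or more moves, from some $(u,M-1)$. Then $0\leq r(v)\leq M-1$,
so $h=MH+r$ refines $p$. By~\eqref{eq:reduced}, we must show that
$r(v)\leq r(u)+w(e)$ for every edge $e$ from $u$ to $v$. This is clear if
$r(u)+w(e)\geq M-1$, which covers the case $H(v)-H(u)\leq-2$. In the remaining
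case, $\f{Fit}$ gives $|H(v)-H(u)|\leq1$. So there is a move from $(u,r(u))$ to
$(v,\max\{-1,r(u)+w(e)\})$. The value $-1$ is excluded by $\f{Fit}$, and the
inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The reduced weight of a closed walk equals its weight. Hence $\f{Bad}$ implies
that $G$ has a bad closed walk, whatever the interpretation of $p$. If $G$ is
realizable, then $\f{Bad}$ is therefore always false, and $\f{Fit}$ holds for
some $p$ by Lemmas~\ref{lem:schedule}(a) and~\ref{lem:fit}.

Now let $G$ be non-realizable. Suppose that $h$ refines $p$, and consider a low
edge from $u$ to $v$ with $|h(v)-h(u)|<M$. By~\eqref{eq:reduced}, it gives a
move from $(u,r(u))$ to $(v,r(v))$. If its slack is negative, it also gives a
move to $(v,r(v)-1)$.

If $G$ has a negative closed walk, then $\f{Fit}$ is always false by
Lemma~\ref{lem:fit}. Choose $p$ refined by the schedule of
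Lemma~\ref{lem:schedule}(b), and follow the closed walk of that lemma, ending
with an edge of negative slack. This witnesses some $\lp{\f{Run}_{c,c-1}}$, so
$\f{Bad}$ holds.

Otherwise, $G$ has a closed walk of weight zero that starts with a strict edge,
and $\f{Fit}$ holds for some $p$. For every such $p$, take $h$ from
Lemma~\ref{lem:fit}. Each edge of the walk has slack $0$, so its ends differ by
less than $M$ under $h$. The walk thus witnesses some
$\lp{\f{Strict}_{c,c'}\cdot\f{Run}_{c',c}}$, and $\f{Bad}$ holds. In both cases,
$\exists p\,\f{Bad}$ is true and $\exists p\,(\f{Fit}\wedge\neg\f{Bad})$ is
false.
\end{proof}

\subsection{Realizability is not definable without quantifiers}

\begin{theorem}\label{thm:noEQ}
For $M\geq4$, no \ICPDL{} sentence defines realizability on the closed graphs of
$\GM$.
\end{theorem}

We use graphs in which the forward edges bound the speed of time from above and
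the backward edges bound it from below. When the two speeds are close to the
same irrational number, no sentence can compare them.

\subsubsection{The graphs}

Let $n,T,a,b$ be positive integers with $a/n,b/n\in(2,3)$. The nodes of
$G(n,T,a,b)$ are the pairs $(i,x)\in[0,T)\times[0,n)$, in lexicographic order.
We call $i$ the \emph{index} and $x$ the \emph{height}. For $|\alpha|<M$, there
is an edge labeled ${\leq}\,\alpha$ from $(i,x)$ to $(j,y)$ iff
\begin{equation}\label{eq:edges}
\begin{aligned}
&i\text{ is even},\quad j=i+2,\quad y\leq x-a+\alpha n,\qquad\text{or}\\
&i\text{ is odd},\quad\ j=i-2,\quad y\leq x+b+\alpha n.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:speeds}
$G(n,T,a,b)$ is realizable if $a=b$. It is not realizable if $a<b$ and $T>10n$.
\end{lemma}

\begin{proof}
If $a=b$, take $\ts(i,x)=(x+ia/2)/n$. For the second statement, let $m=5n$.
From $(0,0)$, take $m$ edges, each going from a height $x$ to
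$y=(x-a)\bmod n$ with weight $(y-x+a)/n\in\{2,3\}$. Their total weight is below
$1+ma/n$. Follow order edges to $(2m-1,0)$. Then take $m-1$ edges, each going
from $x$ to $y=(x+b)\bmod n$ with weight $(y-x-b)/n\in\{-2,-3\}$. Their total
weight is below $1-(m-1)b/n$. Return to $(0,0)$ by order edges. This closed walk
has weight below $2+b/n-m(b-a)/n<0$.
\end{proof}

Fix an irrational $\theta\in(2,3)$. A tuple $(n,T,a,b)$ has \emph{rank} $r$ if
$r!$ divides its four entries and both $a/n$ and $b/n$ are within $1/r$ of
$\theta$. A statement holds \emph{eventually} if, for some $r$, it holds for all
tuples of rank $r$. Both cases of Lemma~\ref{lem:speeds} occur at every rank. So
it is enough to prove that every \ICPDL{} sentence is eventually true or
eventually false. Below, sets and relations are given by fixed expressions in
the parameters, and all statements about them are meant to hold eventually.

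\subsubsection{Tame relations}

At even indices, a \emph{term} is an expression $ka+\ell n+m$ with fixed
integers $k,\ell,m$. At odd indices, it is an expression $kb+\ell n+m$. Terms of
different kinds will never be compared. As the rank grows, a term divided by $n$
tends to $k\theta+\ell$, which is nonzero unless $k=\ell=0$. Hence two terms of
the same kind compare in a fixed way. A term also has a fixed residue modulo any
given integer.

A \emph{cell} is the set of heights that lie between two terms and in one
residue class modulo a fixed integer. A Boolean combination of cells of one kind
is a finite union of cells. A cell is either empty or has terms as its minimum
and maximum. A set of indices, or of pairs of indices, is \emph{regular} if it
is defined by a fixed \MSO{} formula over $([0,T),<)$.

\begin{definition}
A \emph{box} is a relation $\{((i,x),(j,y)):(i,j)\in D,\ x\in I,\ y\in J\}$,
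where $D$ is regular and fixes the parities of $i$ and $j$, and $I,J$ are cells
of the corresponding kinds.
\begin{itemize}
\item A \emph{flat} is a box restricted by $j=i$ and by one condition
$y\leq x+m$, $y=x+m$ or $y\geq x+m$.
\item An \emph{arc} of length $k\geq1$ is a box restricted by $j=i+2k$ and
$y\leq x-ka+\ell n+m$ if $i$ is even, and by $j=i-2k$ and $y\leq x+kb+\ell n+m$
if $i$ is odd.
\item A \emph{co-arc} is the converse of an arc.
\end{itemize}
Relations of these four sorts are \emph{basic}. A finite union of basic
relations is \emph{tame}.
\end{definition}

\begin{lemma}\label{lem:algebra}
Tame relations are closed under union, converse, intersection and composition.
The composition of two basic relations is a finite union of boxes if one of them
is a box, or if one is an arc and the other a co-arc. It can be written without
flats unless both are flats.
\end{lemma}

\begin{proof}
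Union, converse and intersection with a box are immediate. Two basic relations
other than boxes can meet only if both are flats, or both are arcs or both
co-arcs of the same parity and length. For flats, $y-x$ is confined to an
interval with constant or infinite ends, which gives a finite union of flats.
Otherwise we keep the stronger inequality.

In a composition, indices and heights can be treated separately, and regular
relations are closed under composition. It remains to eliminate the middle
height $y$ between heights $x$ and $z$. It ranges over a cell $J$, which we may
assume nonempty. If one factor is an equation, we substitute. If the two factors
put no lower bound on $y$, we may take $y=\min J$. If they put no upper bound,
we may take $y=\max J$. In these two cases the result is a box; they include an
arc composed with a co-arc in either order.

Up to converse, the remaining case is $z-t'\leq y\leq x+t$. Split according to
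the residue of $x$, and decrease $t$ by a constant so that $x+t$ lies in the
residue class of $J$. A suitable $y\in J$ then exists iff
\[
\min J\leq x+t,\qquad z-t'\leq\max J,\qquad z\leq x+t+t'.
\]
This is a flat if both factors are flats. Otherwise it is an arc or a co-arc,
and lengths add up.
\end{proof}

The key step is the next lemma, where the irrationality of $\theta$ is
essential. It says that a long sequence of arcs cannot preserve a comparison
between its first and last heights.

\begin{lemma}\label{lem:forget}
For every finite union $U$ of arcs, there are $K\geq1$ and a finite union $Q$ of
boxes such that $U^K\subseteq Q\subseteq U^+$.
\end{lemma}

\begin{proof}
After splitting the arcs, we may assume that there are an even integer $d$ and,
for each parity, a partition of $[0,n)$ into nonempty cells of modulus $d$, with
the following properties.
\begin{itemize}
\item The source and target cells of each arc belong to the partition. In its
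condition $y\leq x+t$, the value $x+t$ lies in the residue class of the target
cell.
\item Call an index $i$ \emph{central} if $d\leq i<T-d$. Whether an arc can
start at a central index $i$ depends only on $i\bmod d$ (Fact~\ref{fact:line}).
\end{itemize}
Along a path of arcs, the index keeps its parity and is strictly monotone. A
step remains valid if we raise its source or lower its target within their
cells.

Call a node a \emph{top} if its height is the maximum of its cell. To
\emph{raise} a path, we raise its interior nodes one after the other, each as
far as its cell and its incoming step allow. The ends and the arcs are
unchanged. Afterwards, each interior node is a top or is reached by an
\emph{exact} step, that is, with $y=x+t$.

Let $\kappa$ be the largest length of an arc, and let $\f{Top}$ be the identity
relation on tops, which is a finite union of boxes. For a value of $K$ fixed
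below, put
\[
Q=\bigcup_{1\leq j,j'\leq\kappa K}U^j\cdot\f{Top}\cdot U^{j'}.
\]
Then $Q\subseteq U^+$, and $Q$ is a finite union of boxes by
Lemma~\ref{lem:algebra}. Consider a path of $K$ steps. Every path with the same
ends has at most $\kappa K$ steps, so it suffices to find one with an interior
top. Suppose that there is none. Then, in every raised path with these ends, all
steps into interior nodes are exact. Raise the given path.

The \emph{state} of a node consists of its index modulo $d$ and its cell. Let
$S$ be the number of states. A \emph{cycle} is a nonempty subpath whose ends
have the same state, and its \emph{span} is the distance between their indices.
The sum of the terms along a nonempty path has a nonzero coefficient of $a$ or
$b$. Hence, for each $L$, there is an integer $N_L$ such that this sum has
absolute value at least $n/N_L$ for all paths of between $1$ and $L$ steps.

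Let $L=S^2N_S$. A \emph{window} is a sequence of $L$ consecutive steps between
interior nodes of central index. We claim that every window contains a cycle
along which the height rises and a cycle along which it falls. Cut the window
into $SN_S$ pieces of $S$ steps. Each piece contains a cycle, and at least $N_S$
of these cycles are at the same state. If no cycle of the window rises, the
height never increases between visits to this state, and it drops by at least
$N_S\cdot n/N_S=n$ in total. This is impossible. The argument for a falling
cycle is symmetric.

Put $N=N_L$, $\Lambda=2\kappa L$ and $K=L(1+\Lambda^2N)+2d+2$. The path contains
$1+\Lambda^2N$ consecutive windows, and their cycles have span at most
$\Lambda$. Take a rising cycle in the first window, of span $\lambda$, and a
falling cycle in each of the others. At least $\Lambda N\geq\lambda N$ of the
falling cycles have the same span $\mu$.

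A falling cycle can be deleted, by lowering the target of the preceding step to
the final height of the cycle. A copy of the rising cycle can be inserted just
before it, by lowering the last node of the copy to its initial height. Delete
$\lambda N$ falling cycles of span $\mu$, and insert $\mu N$ copies of the
rising cycle. The total span is unchanged. The steps that move are translated by
multiples of $d$ and remain central, so we obtain a valid path with the same
ends. Raise this path. Its steps are exact along the $\mu N$ consecutive copies,
so the height increases there by at least $\mu N\cdot n/N\geq n$, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:star}
If $R$ is tame, then so is $R^*$.
\end{lemma}

\begin{proof}
We begin with three special cases.

If $P$ is a finite union of boxes, then so is $P^+$. Indeed, refine the cells of
$P$ into partitions of $[0,n)$ with nonempty parts. Then $P^+$ is given by
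reachability between pairs made of an index and a cell, which is \MSO-definable
over $([0,T),<)$.

If $Z$ is a finite union of flats, then $Z^*$ is a finite union of flats and
boxes. Split the indices into regular classes, each of one parity, on which the
same flats are present. On one class, $Z^*$ is given by an \MSO{} formula over
$([0,n),<)$ whose free variables are $x$, $y$ and the ends of the nonempty
cells. Apply Fact~\ref{fact:line}. The conditions that mention neither $x$ nor
$y$ have a fixed truth value, and the others describe cells or constant bounds
on $y-x$.

If $U$ is a finite union of arcs, then Lemma~\ref{lem:forget} gives
$U^*=Q^*\cdot\bigcup_{0\leq j<K}U^j$, which is tame by the first case. Taking
converses gives the same for co-arcs.

In general, write $R=Z\cup R'$, where $Z$ collects the flats. Then
$R^*=Z^*\cup(Z^*R'Z^*)^+$. By Lemma~\ref{lem:algebra}, we have
$Z^*R'Z^*=U\cup W\cup P$, where $U$, $W$ and $P$ are finite unions of arcs,
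co-arcs and boxes, respectively. By the same lemma,
\[
P'=(U^*\cup W^*)\,(P\cup UW\cup WU)\,(U^*\cup W^*)
\]
is a finite union of boxes. Cut a word over the letters $U,W,P$ after its first
factor $P$, $UW$ or $WU$, and repeat on the rest. What remains at the end is a
power of $U$ or of $W$. Hence $(U\cup W\cup P)^+=U^+\cup W^+\cup(P')^+$, which
is tame.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noEQ}]
We show by induction that every path formula denotes a tame relation, and that
every state formula denotes a finite union of sets $D\times I$, with $D$ a
regular set of indices of one parity and $I$ a cell. The successor relation is a
union of flats and boxes, and the edges~\eqref{eq:edges} are unions of arcs.
Tests give unions of flats. The path operators are covered by
Lemmas~\ref{lem:algebra} and~\ref{lem:star}. Sets of the stated form are closed
under Boolean operations. The domain of a tame relation has this form, because
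composing it with the full relation gives a finite union of boxes. This covers
$\dia{\pi}\sigma$, and also $\lp{\pi}$, which is equivalent to
$\dia{\pi\cap\test{\top}}$.

Finally, emptiness of a cell has a fixed truth value. So does emptiness of a
regular set, by Fact~\ref{fact:line} and because $r!$ divides $T$. Every
sentence is thus eventually true or eventually false.
\end{proof}

\subsection{Realizability is not definable without intersection}

\begin{theorem}\label{thm:noI}
For $M\geq3$, no \EQL{} sentence defines realizability on $\GM$.
\end{theorem}

Suppose that $\exists\bar p\,\Phi$ does. On linear graphs, $\dia{\pi}\sigma$ is
equivalent to $\lp{\pi\cdot\test{\sigma}\cdot(\nx+\nx^{-1})^*}$, so we may
assume that $\Phi$ uses only loops. For each subformula $\lp{\pi}$, fix a finite
automaton for $\pi$ with one initial and one final state. Its transitions follow
a labeled edge, follow one in reverse, or test $\top$ or a state subformula of
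$\pi$. Let $s$ bound the number of transitions of these automata, and let
$T=2s+2$.

\subparagraph{The graphs}
The nodes of $F_n$ are the pairs $(i,x)\in[0,2T+2)\times[0,n)$, in lexicographic
order. The weighted edges are, whenever both ends exist,
\begin{align*}
&(i,x)\xrightarrow{\leq2}(i+2,x)\quad(i\text{ even}), &
&(2T,x)\xrightarrow{\leq1}(2T+1,x),\\
&(1,x)\xrightarrow{\leq-1}(0,x), &
&(0,x+1)\xrightarrow{<0}(0,x),
\end{align*}
together with \emph{return edges} $(i,x)\xrightarrow{\leq-2}(j,y)$ between odd
indices. A return edge is either \emph{short}, with $j=i-2$ and $y\leq x$, or
\emph{long}, with $j\leq i-4$ and arbitrary $x,y$. All of these are present. The
map $\ts(i,x)=i+x/n$ realizes $F_n$.

Let $x_0=\lfloor n/2\rfloor$. The graph $F'_n$ has one more return edge,
\[
e_0\colon\quad(2T+1,x_0)\xrightarrow{\leq-2}(2T-1,x_0+1).
\]
It is not realizable. Starting at $(0,x_0)$, go through the even indices to
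$(2T+1,x_0)$, take $e_0$, descend through the odd indices at height $x_0+1$, and
move to $(0,x_0+1)$. The strict edge to $(0,x_0)$ closes a walk of weight zero.

\subparagraph{Colorings}
Given an interpretation of $\bar p$ under which $F_n$ satisfies $\Phi$, color
each node by the propositions and state subformulae that hold there. View this
coloring as a word of length $n$ whose $x$-th letter lists the colors at height
$x$. Since $T$ is fixed, the colored graph is \MSO-interpretable in $2T+2$
copies of this word. The words arising in this way therefore form a regular
language~\cite{Buchi60}. This language is infinite, so it contains $uv^*w$ for
some words $u,v,w$ with $v$ nonempty. We use only these colorings, on both $F_n$
and $F'_n$. The letter at each position is then \MSO-definable over $([0,n),<)$
by formulae independent of $n$.

From now on, the automata read their tests from the colors. We add to the
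automaton of $\lp{\pi}$ a \emph{restart} transition from its final to its
initial state. This transition does not move, and it is enabled at the nodes
whose color lacks $\lp{\pi}$. A \emph{refutation} is a run that returns to its
starting node and state and uses the restart exactly once. There is no
refutation in $F_n$.

It suffices to show that there is none in $F'_n$ when $n$ is large. Indeed, the
colors then remain correct in $F'_n$, by induction on subformulae. A formula
$\lp{\pi}$ still holds where it held, since we only added an edge, and it holds
nowhere else, since there is no refutation. So $F'_n$ would satisfy
$\exists\bar p\,\Phi$, a contradiction.

A \emph{segment} is a run that traverses no return edge, in either direction,
and uses the restart at most once. Two segments are \emph{similar} if they have
the same first state, last state and number of restarts.

\begin{claim}\label{claim:segment}
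There is $\Delta\geq1$, independent of $n$, with the following property for all
our automata and their reversals. Let a segment lead from $(i,x)$ to a node $z$,
where $i$ is odd, $3\leq i\leq2T-1$ and $4\Delta\leq x\leq n-4\Delta$. Then
\begin{enumerate}
\item[(A)] a similar segment leads from $(i,x-\Delta)$ to $z$, or
\item[(B)] $z=(i,y)$ with $|y-x|\leq2\Delta$, and a similar segment leads from
$(i,x-\Delta)$ to $(i,y-\Delta)$.
\end{enumerate}
\end{claim}

\begin{proof}
For each $i$ and each similarity class, the existence of a segment from $(i,x)$
to $(i,y)$ is an \MSO{} property of $x,y$ over $([0,n),<)$. Apply
Fact~\ref{fact:line} to these finitely many properties. Let $\Delta$ be a
multiple of all the moduli that exceeds the absolute values of all the
constants. Suppose that $z=(i,y)$. If $|y-x|>2\Delta$, lowering $x$ by $\Delta$
changes none of the conditions, which gives (A). Otherwise, lowering both $x$
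and $y$ changes none of them, which gives (B).

A segment can leave index $i$ only by a successor edge, traversed in one
direction or the other. So if $z$ has another index, an initial part of the
segment ends at $(i,0)$ or $(i,n-1)$. Case (A) applies to that part, and hence
to the whole segment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noI}]
Take $n$ so large that every height within $1+3\Delta T$ of $x_0$ satisfies the
hypothesis of Claim~\ref{claim:segment}. Suppose that $F'_n$ has a refutation,
and choose one with the fewest traversals of $e_0$. It has at least one.
Reversing the run and the automaton if necessary, we may assume that one
traversal is forward. Read the run cyclically from there as
$e_0S_1e_1S_2e_2\cdots$, where the $S_j$ are possibly empty segments and the
$e_j$ are traversals of return edges.

Lower the target of this first traversal by $\Delta$, so that it uses a short
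edge of $F_n$. We now rejoin the original run. At round $j\geq1$, the segment
$S_j$ starts at $(i_j,x_j)$, where $i_j=2T+1-2j$ and
$|x_j-x_0|\leq1+3\Delta(j-1)$. The modified run is at $(i_j,x_j-\Delta)$, in the
same state. Apply Claim~\ref{claim:segment} to $S_j$. In case (A) we have
rejoined.

In case (B) we reach $(i_j,y-\Delta)$, while the original run continues with
$e_j$ from $(i_j,y)$. Since $i_j<2T+1$, we have not come back to the first
traversal. In each of the following situations, a return edge of $F_n$ takes us
from $(i_j,y-\Delta)$ to the same next node by the same transition, and we have
rejoined:
\begin{itemize}
\item $e_j$ traverses a return edge, possibly $e_0$, in reverse;
\item $e_j$ traverses a long edge forward;
\item $e_j$ traverses a short edge forward to a height $y'\leq y-\Delta$.
\end{itemize}
Otherwise, $e_j$ is a short edge leading to $(i_j-2,y')$ with
$y-\Delta<y'\leq y$. We lower both its ends by $\Delta$ and start round $j+1$.

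Suppose that we have not rejoined after $2s+1$ rounds; the claim applies
throughout, as $i_{2s+1}=3$. Then $e_1,\dots,e_{2s+1}$ are forward traversals of
short edges. Some $s+1$ consecutive ones are not separated by the restart, and
two of these, $e_j$ and $e_k$ with $j<k$, use the same transition. The index
drops by at least $4$ from the source of $e_j$ to the target of $e_k$. So a long
edge leads from the lowered source of $e_j$ to the original target of $e_k$. It
has the same label as the short edges, and we rejoin along it by that
transition.

In every case we obtain a refutation with fewer traversals of $e_0$, a
contradiction.
\end{proof}

\section{Analyzing timed systems with binary constants}

\subsection{Weighted graphs generated by rules}

In the graphs $F_n$, a node has many outgoing edges with the same label, and a
walk cannot examine one of them before using it. In a timed system, every
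weighted edge has an event at which it can be examined. We now state this
property in a general form.

\begin{definition}
A \emph{rule} is a tuple $(\src,\tgt,\lleq,\alpha)$, where $\src$ and $\tgt$ are
\LCPDL{} path formulae and $|\alpha|<M$. A nonempty finite set $\R$ of rules is
\emph{functional} on a linear graph $G$ if each $\src$ and each $\tgt$ denotes a
partial function on $G$. In that case, $\R(G)\in\GM$ has the nodes and the order
of $G$. It has an edge $(\src(w),\lleq,\alpha,\tgt(w))$ for each rule and each
node $w$ at which both functions are defined. We write $|\R|$ for the sum, over
the rules, of the lengths of $\src$ and $\tgt$.
\end{definition}

\begin{theorem}\label{thm:log}
From $\R$, with constants in binary, one can compute in polynomial time two
\EQL{} sentences of length $O(|\R|\log M)$ with the following property. On every
linear graph $G$ on which $\R$ is functional, the first holds iff $\R(G)$ is
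realizable, and the second holds iff it is not.
\end{theorem}

\begin{proof}
Add the rule $(\nx,\test{\top},\leq,0)$, which generates the order edges. Given
a schedule, call a low edge \emph{critical} if it is strict or has negative
slack. An \emph{obstruction} is a closed walk of low edges that contains a
critical edge. Every obstruction is bad. If no slack is negative, every bad
closed walk is an obstruction. By Lemma~\ref{lem:schedule}, therefore:
\begin{itemize}
\item $\R(G)$ is realizable iff some schedule has no negative slack and no
obstruction;
\item $\R(G)$ is not realizable iff some schedule has an obstruction.
\end{itemize}

We shall evaluate Boolean circuits at the nodes, with state formulae as inputs.
To do so, we quantify one proposition per gate, input gates included, and
require each to have the right value at every node.

\emph{Guessing the schedule.}
Let $B=2^\beta$ be the least power of two with $B\geq M$. Propositions
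$p_0,\dots,p_{\beta+2}$ spell a number $g(v)\in[0,8B)$ at each node. We require
that $g$ be $0$ at the first node and that $(g(v)-g(u))\bmod8B\leq M$ whenever
$u\to v$. The latter is checked by a circuit of size $O(\log M)$ with inputs
$p_j$ and $\dia{\nx}p_j$. These conditions say exactly that $g=h\bmod8B$ for a
schedule $h$, which is then unique.

The map $H=\lfloor h/B\rfloor$ increases by $0$ or $1$ at each step, and its
parity is $p_\beta$. Define $\f{Far}$ as before, but from
\[
\f{Tick}=\test{p_\beta}\cdot\nx\cdot\test{\neg p_\beta}
        +\test{\neg p_\beta}\cdot\nx\cdot\test{p_\beta}.
\]
Again, $(u,v)$ satisfies $\f{Far}$ iff $H(v)-H(u)\geq2$.

\emph{The sign of a slack.}
Let a rule $\rho=(\src,\tgt,\lleq,\alpha)$ generate an edge from $u$ to $v$ at
node $w$. Since $\src$ and $\tgt$ are functions, $w$ satisfies
$\lp{\src\cdot\f{Far}\cdot\tgt^{-1}}$ iff $(u,v)$ satisfies $\f{Far}$. In this
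case $h(v)-h(u)>B$, and the slack is negative. Likewise, $w$ satisfies
$\lp{\tgt\cdot\f{Far}\cdot\src^{-1}}$ iff $(v,u)$ satisfies $\f{Far}$, and then
the slack is positive.

If neither loop exists, then $|h(v)-h(u)|<2B$, and the slack lies strictly
between $-3B$ and $3B$. It is therefore determined by its residue
$(\alpha+g(u)-g(v))\bmod8B$. A circuit of size $O(\log M)$, with inputs
$\dia{\src}p_j$ and $\dia{\tgt}p_j$ and with $\alpha$ built in, tells whether it
is negative, zero or positive.

Boolean combinations of the two loops, the circuit outputs, $\dia{\src}$ and
$\dia{\tgt}$ thus give state formulae $\f{neg}_\rho$, $\f{low}_\rho$ and
$\f{crit}_\rho$. They hold at $w$ iff $\rho$ generates there an edge that has
negative slack, is low, or is critical, respectively.

\emph{The sentences.}
The low edges and the critical edges are denoted by
\[
\f{Low}=\sum_\rho\src_\rho^{-1}\cdot\test{\f{low}_\rho}\cdot\tgt_\rho,\qquad
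\f{Crit}=\sum_\rho\src_\rho^{-1}\cdot\test{\f{crit}_\rho}\cdot\tgt_\rho.
\]
So $\f{Obs}=\E\lp{\f{Crit}\cdot\f{Low}^*}$ says that there is an obstruction.
Let $\bar q$ list the new propositions, and let $\f{Aux}$ be the conjunction of
the requirements on $g$ and on the gates. The two sentences are
\[
\exists\bar q\,\Bigl(\f{Aux}\wedge\neg\E\bigvee_\rho\f{neg}_\rho\wedge\neg\f{Obs}\Bigr)
\qquad\text{and}\qquad
\exists\bar q\,(\f{Aux}\wedge\f{Obs}).
\]
Each rule contributes $O(\log M)$ gates and $O(\log M)$ copies of its two path
formulae.
\end{proof}

\subsection{Application: deciding emptiness}

We recall the model of~\cite{AGJK19}. A \emph{timed system} $\TS$ is a finite
automaton whose transitions carry sets of instructions. A transition may read
from or write to one of finitely many stacks and queues, and may reset clocks.
It may also compare $z$ or $z-z'$ with an integer, strictly or not, where $z$
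and $z'$ are clocks or the age of the item being read. The first transition
resets all clocks.

A \emph{run} $\tau$ is an accepted sequence of instruction sets in which reads
and writes match. Its graph $G_\tau$ has one node per position, labeled by the
instructions, and an edge $\xrightarrow{d}$ from each write on the data
structure $d$ to the matching read. The run is \emph{feasible} if some
non-decreasing time-stamps satisfy all its comparisons.

\begin{corollary}\label{cor:exp}
Given a timed system $\TS$ with constants in binary, and $k$ in unary, one can
decide in \EXP{} whether some run of $\TS$ whose graph has tree-width at most
$k$ is feasible. One can also decide in \EXP{} whether all such runs are
feasible.
\end{corollary}

\begin{proof}
For a clock $x$, a data structure $d$ and the constant $0$, let
\begin{align*}
o_x&=\nx^{-1}\cdot(\test{\neg(x{:=}0)}\cdot\nx^{-1})^*\cdot\test{x{:=}0},\\
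o_d&=({\xrightarrow{d}})^{-1},\qquad o_0=\test{\top}.
\end{align*}
The first two formulae are those of~\cite{AGJK19}. On every $G_\tau$, all three
denote partial functions, and the value of $z$ at a node $w$ is
$\ts(w)-\ts(o_z(w))$. Each comparison $\gamma$ occurring in $\TS$ is a
conjunction of at most two conditions $z-z'\lleq\alpha$, where $z$ or $z'$ may
be $0$. For each of these, take the rule
$(\test{\gamma}\cdot o_z,\,o_{z'},\,\lleq,\,\alpha)$. The resulting set $\R$ is
functional on every $G_\tau$, and $\tau$ is feasible iff $\R(G_\tau)$ is
realizable.

The construction of~\cite[Appendix~A]{AGJK19} gives an \EQL{} sentence that
guesses states and instructions, and checks that they turn the given linear
graph into $G_\tau$ for a run $\tau$. It treats instructions as uninterpreted
propositions. We need only those that occur in $\TS$, so its length is
polynomial in the size of $\TS$, with no dependence on the values of the
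constants. Under its quantifiers, add either sentence of Theorem~\ref{thm:log}
as a conjunct, and move the new quantifiers to the front. The linear models of
the result are the graphs, with node labels erased, of the feasible runs or of
the infeasible runs, respectively. Apply Fact~\ref{fact:sat}.
\end{proof}

\section{Extensions}

\subparagraph{Other timing features}
Theorem~\ref{thm:log} applies to any feature whose two endpoints are
\LCPDL-definable functions of the event where it is checked. For instance, an
event-predicting clock for $a$ compares the current node with its image under
the partial function $\nx\cdot(\test{\neg a}\cdot\nx)^*\cdot\test{a}$.
Event-recording clocks are symmetric. Corollary~\ref{cor:exp} thus holds with
event clocks as well.

\subparagraph{Model checking}
Let $\varphi$ be an \LCPDL{} sentence over the labels of $G_\tau$. Add the
conjunct $\neg\varphi$ in the proof of Corollary~\ref{cor:exp}. With $k$ in
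unary and constants in binary, this decides in \EXP{} whether every feasible run
of tree-width at most $k$ satisfies $\varphi$.

\section{Conclusion}

For $M\geq4$, defining realizability of linear weighted graphs in \EQI{}
requires one quantified proposition and intersection width~2, and a single
sentence attains both bounds. For graphs generated by functional rules,
intersection is unnecessary and the length can be made logarithmic in $M$. Two
questions remain open. We do not know whether one quantifier is compatible with
polynomial length, as opposed to polynomial DAG-size. Also, the proof of
Theorem~\ref{thm:noEQ} uses graphs of unbounded degree, and we do not know
whether a quantifier is needed when the degree is bounded.

\end{document}
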